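# A Leave-One-Out Proof of the Optimal PAC Bound for Intersection-Closed Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt proved that the closure algorithm learns every intersection-closed class of VC-dimension $d$ from $O((d+\log(1/\delta))/\varepsilon)$ examples. We derive this theorem from a single inequality. If $p_m$ is the probability that the error exceeds $\varepsilon$ after $m$ examples, then asking whether the last example changed the hypothesis gives
$$p_m\le \frac dm\,p_m+(1-\varepsilon)\,p_{m-1}\ .$$
It follows that $2(d+\ln(1/\delta))/\varepsilon$ examples suffice. The proof is self-contained and uses no compression scheme, concentration inequality or union bound.

*Keywords:* PAC-learning, sample complexity, intersection-closed classes, closure algorithm, leave-one-out

## 1. Introduction

Two classical estimates govern realizable learning in Valiant's model [1]. For a class of VC-dimension $d$ with at least three concepts, and for $\varepsilon,\delta$ below an absolute constant, every learner needs
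$$\Omega\left(\frac{d+\log(1/\delta)}{\varepsilon}\right) \tag{1}$$
examples, as shown by Ehrenfeucht, Haussler, Kearns and Valiant [2]. Blumer, Ehrenfeucht, Haussler and Warmuth [3] showed that every consistent learner succeeds with
$$O\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right) \tag{2}$$
examples. Following a conjecture of Warmuth [4] and partial results of Auer and Ortner [5], Darnstädt [6, Theorem 8] proved that on intersection-closed classes the *closure algorithm* attains (1). His argument uses (2), Chernoff bounds and a disagreement coefficient, within an induction that halves the sample.

Several other proofs are now available. Hanneke [7] obtained the error bound $(21d+16\ln(3/\delta))/m$ for $m$ examples from a general analysis of monotone error regions. The theorem can also be deduced from results on optimal learners for arbitrary classes, which analyze majority votes [8, 9] or use martingale inequalities [10].

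The simplest earlier proof that we know is due to Bousquet, Hanneke, Moran and Zhivotovskiy [11, Theorem 15 and Remark 17]. It first represents the algorithm as a *stable compression scheme*: one selects at most $d$ examples such that every subsample containing them produces the same hypothesis. It then cuts the sample into $2d$ blocks, trains on every union of $d$ blocks, and takes a union bound over these $\binom{2d}{d}$ hypotheses. For $m>2d$, the resulting error bound is $2(d\ln 4+\ln(1/\delta))/(m-2d)$.

We show that the selection, the blocks and the union bound can all be dropped. It is enough to run the leave-one-out argument for the *expected* error (Haussler, Littlestone and Warmuth [12]; see also Gärtner and Welzl [13]) on the event that the learner fails. This compares the failure probabilities for $m$ and $m-1$ examples and leads to the smaller error bound $2(d+\ln(1/\delta))/m$.

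The closest relatives of this argument are those of Campi and Garatti [14], Berger [15], and Paccagnan and Tirlea [16]. They too compare different sample sizes and gain a factor $1-\varepsilon$ for each additional example; see in particular [16, Appendix A]. They do so for the event that the learner fails *with a prescribed compression set*, and then account for all possible positions of that set. Our contribution is a recurrence for the failure probability itself, for which no such set has to be chosen or counted.

## 2. Preliminaries

### 2.1. Notation and basic definitions

Let $\mathcal C\subseteq 2^X$ be a class of *concepts* over a domain $X$. A set $A\subseteq X$ is *shattered* if each of its subsets has the form $c\cap A$ with $c\in\mathcal C$. The *VC-dimension* $d$ is the largest size of a shattered set, and we assume that it is finite.

Fix a target $t\in\mathcal C$ and a distribution $D$ on $X$. A concept $c$ *errs* on $x$ if $x$ belongs to exactly one of $c$ and $t$. We write $err_{t,D}(c)$ for the probability that this happens when $x\sim D$. A *sample* is a sequence $S=(x_1,\dots,x_m)$ with $m\geq 0$, repetitions allowed, which the learner sees labeled by $t$. A concept is *consistent* with $S$ if it errs on no $x_i$.

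The *sample complexity* is the number of independent examples that the best learner needs in order to reach error at most $\varepsilon$ with probability at least $1-\delta$, whatever $t$ and $D$ are. Throughout, $\varepsilon,\delta\in(0,1)$.

### 2.2. Intersection-closed classes

From now on $\mathcal C$ is *intersection-closed*. As in [5, 6], we take this to mean that the intersection of any nonempty family of concepts is a concept.[^1] The *closure algorithm* [17, 18] returns the intersection $h(S)$ of all concepts consistent with $S$.[^2] Thus $h(S)$ is the smallest consistent concept. In particular, $h(S)\subseteq t$, and $h(S)$ does not depend on the order of $S$. Moreover,
$$\text{if } h(S) \text{ does not err on } x, \text{ then appending } x \text{ to } S \text{ leaves } h(S) \text{ unchanged.} \tag{3}$$
Indeed, the family of consistent concepts can only shrink, and its smallest member stays in it.

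## 3. Leave-one-out mistakes

**Definition 1.** Let $S^{-i}$ be the sample $S=(x_1,\dots,x_m)$ with its $i$-th entry deleted. Position $i$ is *critical* if $h(S^{-i})$ errs on $x_i$.

We need one combinatorial fact. Its proof is the shattering argument that Helmbold, Sloan and Warmuth [18] use for minimal spanning sets.

**Lemma 2.** *Every sample has at most $d$ critical positions.*

*Proof.* Let $K$ be the set of critical positions and write $h_i:=h(S^{-i})$. Since $h_i\subseteq t$, each $i\in K$ satisfies $x_i\in t\setminus h_i$. For every other $j\in K$, the point $x_j$ lies in $t$ and occurs in $S^{-i}$, so $x_j\in h_i$. Hence the points $x_i$, $i\in K$, are distinct, and for each $J\subseteq K$ the concept $t\cap\bigcap_{i\in J}h_i$ omits exactly those with index in $J$. These points are therefore shattered, and $|K|\le d$. □

**Example 3.** For axis-parallel boxes in $\mathbb R^n$, a position is critical exactly when it holds the unique largest or unique smallest value of some coordinate among the positive examples. There are at most $2n$ such positions.

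## 4. PAC bounds

By Lemma 2 and symmetry, the last position of a random sample is critical with probability at most $d/m$. This is the classical bound on the expected error. The same symmetry holds on the event that the learner fails, which gives the following recurrence.

**Theorem 4.** *Let $p_m:=\Pr_{S\sim D^m}\big(err_{t,D}(h(S))>\varepsilon\big)$. Then for all $m\ge1$,*
$$p_m\le \frac dm\,p_m+(1-\varepsilon)\,p_{m-1}\ .$$

*Proof.* Draw $S\sim D^m$ and let $F$ be the event $err_{t,D}(h(S))>\varepsilon$.

Permuting the sample affects neither its distribution nor $F$. So the $m$ probabilities $\Pr(F\text{ and } i\text{ is critical})$ are equal. By Lemma 2 their sum is at most $d\cdot\Pr(F)$. Hence
$$\Pr(F\text{ and } m\text{ is critical})\le\frac dm\,p_m\ . \tag{4}$$

If $F$ occurs and $m$ is not critical, then $h(S^{-m})=h(S)$ by (3). So $h(S^{-m})$ has error greater than $\varepsilon$, and yet it does not err on $x_m$. The first of these two events has probability $p_{m-1}$. Given the first, the second has probability at most $1-\varepsilon$, because $x_m$ is independent of $S^{-m}$. Hence
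$$\Pr(F\text{ and } m\text{ is not critical})\le(1-\varepsilon)\,p_{m-1}\ . \tag{5}$$
Adding (4) and (5) proves the claim. □

Darnstädt's theorem follows, with explicit constants.

**Theorem 5.** *Let $\mathcal C$ be intersection-closed with VC-dimension $d$. For every target and every distribution, the closure algorithm has error at most $\varepsilon$ with probability at least $1-\delta$ whenever*
$$m\ \ge\ \frac2\varepsilon\left(d+\ln\frac1\delta\right) .$$
*Thus it attains the sample complexity $O((d+\log(1/\delta))/\varepsilon)$, which is optimal by (1).*

*Proof.* It suffices to show that $p_m\le e^{d-\varepsilon m/2}$ for all $m\geq0$. We use induction on $m$. For $m\le 2d/\varepsilon$, the right-hand side is at least $1$. For larger $m$ we have $d/m<\varepsilon/2$, so Theorem 4 gives
$$(1-\varepsilon/2)\,p_m\ \le\ (1-\varepsilon)\,p_{m-1}\ \le\ (1-\varepsilon/2)^2\,p_{m-1}\ .$$
Therefore $p_m\le e^{-\varepsilon/2}p_{m-1}\le e^{d-\varepsilon m/2}$. □

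## 5. Conclusions and final remarks

The proof gives a direct reason why the factor $\log(1/\varepsilon)$ is absent: after the first $2d/\varepsilon$ examples, each further example multiplies the failure probability by at most $1-\varepsilon/2$. The upper bound relies on no outside result. As in [6], the lower bound (1) is quoted only to conclude optimality.

Theorem 4 applies unchanged to any learner that ignores the order of its sample, satisfies (3), and has at most $d$ critical positions on every sample. Iterating it in the form $p_m\le\frac{m}{m-d}(1-\varepsilon)\,p_{m-1}$ yields
$$p_m\le\binom md\binom nd^{-1}(1-\varepsilon)^{m-n}\qquad(d\le n\le m)\ .$$
This is exactly the bound that Berger [15, Theorem 2] derives by means of compression sets, so the shorter argument loses nothing against it.

[^1]: A class closed under pairwise intersections can be completed in this way without changing its VC-dimension, because on a finite set any intersection of concepts agrees with an intersection of finitely many of them.

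[^2]: We make the customary assumption that the relation $x\in h(S)$ is jointly measurable in $(S,x)$. It holds automatically on countable domains.
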